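# On the Law of the Curvature along the Gradient in Relation to Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature of a network's loss along its gradient has a nonnegative Gauss–Newton part and an indefinite part. The second is governed by $Q=g^\top\hat Hg$, where $g$ and $\hat H$ are the gradient and Hessian of the output. Littwin and Wolf estimated the variance of $Q$ in random linear networks. We determine its law, for linear and ReLU networks with arbitrary widths: when the reciprocal widths have a small sum, $Q$ is close to a Gaussian of explicit variance. For linear networks of width $n$ and depth $1\ll L\ll n$, the variance is asymptotic to $2L^6/(15n)$, which corrects the earlier order $L^2/n$.

For a linear network with a unit input, a unit label and the square loss, the initial curvature is negative with probability $\Phi(-\sqrt{15n/2}/L)+o(1)$, uniformly over all depths. We also treat batches, and show that the whole gradient flow is convex for labels of norm below $c/\sqrt L$ and non-convex above $C/\sqrt L$, however wide the network is.

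## 1 Introduction

Gradient methods train deep networks well although the loss is not convex. The spectrum of the Hessian has been studied in search of an explanation [1], but along a gradient trajectory only one direction of the Hessian determines whether the loss curve is convex.

Littwin and Wolf [2] measured the curvature in this direction. They found it positive early and late in training, and near zero in between. Their main theorem concerns random linear networks with a unit input and widths $n_k\gg L$. It states that $Q$ has mean zero and variance of order $(\sum_k n_k)^2/n_0^3$. Chebyshev's inequality then gives positive initial curvature, with a failure bound that decays like $1/n$.

We replace this estimate by a quantitative Gaussian approximation with the exact leading constant. The earlier order is correct when the depth and the ratios of the widths are fixed, but it is not uniform in either. We then find the probability of negative initial curvature, including its exponential rate, and decide when positive curvature persists during training.

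### 1.1 Terminology

A network of depth $L\ge2$ has widths $n_0,\dots,n_{L-1}$, $n_L=1$, and weights $W_l\in\mathbb R^{n_l\times n_{l-1}}$. A linear network computes $f=W_L\cdots W_1x$. A ReLU network also applies $\max(\cdot,0)$ at each hidden layer. For a unit input $x$, with derivatives taken in the weights, put
$$g=\nabla f,\qquad \hat H=\nabla^2f,\qquad K=|g|^2,\qquad Q=g^\top\hat Hg .$$

The Hessian of a loss $\mathcal L=\frac1N\sum_i\ell_i(f(x_i))$, with convex $C^2$ functions $\ell_i$, is $G+H$. The Gauss–Newton matrix $G$ collects the terms with $\ell_i''$, and $H$ those with $\ell_i'$. The *curvature* is
$$\mathcal C=\nabla\mathcal L^\top(G+H)\nabla\mathcal L=\mathcal C_G+\mathcal C_H .$$
Along gradient flow, $d^2\mathcal L/dt^2=2\mathcal C$. For one sample,
$$\mathcal C=\ell'(f)^2\big(\ell''(f)K^2+\ell'(f)Q\big).\tag{1}$$

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants.

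## 2 Observations

Two exact calculations for linear networks with $L=2$ show what a general theory must account for.

First, $Q=2f$. If the entries of $W_l$ have variance $1/n_{l-1}$, then $\mathbb EQ^2=4/n_0$ for every $n_1$. The formula of [2] gives order $n_1^2/n_0^3$, so unequal widths require a different expression.

Second, $I=K^2-4f^2$ is conserved by gradient flow on one sample, and $I\to4$ when $n_0=n_1\to\infty$. For the loss $\frac12(f-z)^2$, the bracket in (1) equals $I+6f^2-2zf$. In the wide limit $f$ moves from $0$ to $z$, so the curvature becomes negative on the way exactly when $z^2>24$. Width alone therefore cannot make the trajectory convex.

## 3 Analysis

Let $W_l=\lambda_l^{-1/2}U_l$, where the $\lambda_l>0$ are arbitrary and all entries of the $U_l$ are independent copies of a symmetric variable $w$ of variance one. For ReLU networks we assume that $w$ has no atoms, so that the derivatives exist almost surely.

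### 3.1 Overview

Put $m_k=n_k$ for linear networks and $m_k=n_k/2$ for ReLU networks. With $k,j\in\{1,\dots,L-1\}$ and $l\in\{1,\dots,L\}$, define
$$\beta=\sum_k\frac1{m_k},\quad s^2=\frac{\prod_km_k}{\prod_l\lambda_l},\quad \kappa=s^2\sum_l\lambda_l,\quad \Lambda_k^-=\sum_{l\le k}\lambda_l,\quad\Lambda_k^+=\sum_{l>k}\lambda_l,$$
$$\sigma^2=4s^6\bigg[\Big(\sum_k\frac{\Lambda_k^-\Lambda_k^+}{m_k}\Big)^2+\sum_{k<j}\frac{(\Lambda_k^-\Lambda_j^+)^2}{m_km_j}\bigg].\tag{2}$$
The assumption $n_k\gg L$ of [2] makes $\beta$ small.

A network is *standard* if $n_0=\dots=n_{L-1}=n$ and every $\lambda_l$ equals the common value $m$ of the $m_k$. This is fan-in initialization. Then $s^2=1/m$, $\kappa=L$, and summing (2) gives
$$\sigma^2=\frac{L(L^2-1)(4L^3-2L^2-L-2)}{30m}\sim\frac{2L^6}{15m}\qquad(L\to\infty).\tag{3}$$

The main step is to condition on the forward pass and propagate two vectors backwards: the usual backward vector and its derivative along $g$. Their inner product obeys a scalar recursion driven by independent Gaussians, and $Q$ is a weighted sum of these inner products.

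### 3.2 Main Results

**Theorem 1.** *Consider a linear or ReLU network with a unit input.*

*(a) If $w$ is Gaussian, there is a standard Gaussian $Z$, on an extension of the probability space, such that for all $2\le p\le c/\beta$,*
$$\|Q/\sigma-Z\|_p\le Cp\sqrt\beta .$$
*In the same range, $\|K/\kappa-1\|_p\le C\sqrt{p\beta}$ and $\|f\|_p\le Cs\sqrt p$.*

*(b) If $\mathbb Ew^6<\infty$ and $\beta\le c$, then $\mathbb EQ=0$ and $|\mathbb EQ^2/\sigma^2-1|\le C_w\sqrt\beta$, where $C_w$ depends only on the law of $w$. If all moments of $w$ are finite, then as $\beta\to0$, $Q/\sigma$ converges to $\mathcal N(0,1)$ in law and in all moments, and $K/\kappa\to1$ in probability.*

We next consider the full Hessian on a batch. Let the inputs span a space $V$ of dimension $d$. On $V$, a linear network computes $x\mapsto\langle\theta,x\rangle$ for a unique $\theta\in V$, so $\mathcal L=R(\theta)$ for a convex function $R$. For a ReLU network with one unit input $x$, we use the same notation with $\theta=f(x)\,x$.

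**Theorem 2.** *Let $w$ be Gaussian. Consider a linear network with any batch, or a ReLU network with one unit input. Let $\rho=|\nabla R(0)|>0$, $u\ge1$ and $\epsilon=\sqrt{(d+u)\beta}\le c$. Suppose that on the ball $|\theta|\le Cs\sqrt{d+u}$, the eigenvalues of $\nabla^2R$ lie in $[\alpha_-,\alpha_+]$, with $\alpha_->0$. Put*
$$h_\pm=\frac{\alpha_\pm\kappa^2}{\rho\sigma},\qquad\delta=C\big(\epsilon h_++u\sqrt\beta\big).$$
*Then at initialization,*
$$\Phi(-h_+-\delta)-Ce^{-u}\le\mathbb P(\mathcal C\le0)\le\Phi(-h_-+\delta)+Ce^{-u}.$$

For example, take a standard linear network, $N$ orthonormal inputs, and the square loss with label vector $z$. Then $h_\pm=h:=L^2/(|z|\sigma)$. Suppose $NL=o(n)$.

- Letting $u\to\infty$ slowly gives $\mathbb P(\mathcal C\le0)=\Phi(-h)+o(1)$. For labels $\pm1$, the curvature is thus positive with probability tending to one **if and only if** $n/(NL^2)\to\infty$. The effect of an orthogonal batch was left open in [2].
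- If $h\to\infty$ and $|z|^2L\to\infty$, the choice $u=h^2$ gives $\log\mathbb P(\mathcal C\le0)\sim-h^2/2$. For labels $\pm1$ and $L\to\infty$, this is asymptotic to $-15n/(4NL^2)$.

For one sample, the restriction on the depth can be removed entirely.

**Theorem 3.** *Consider a standard linear network with Gaussian weights, one unit input, and a fixed loss with $\ell'(0)\ne0$ and $\ell''(0)>0$. At initialization,*
$$\lim_{n\to\infty}\ \sup_{L\ge2}\ \bigg|\mathbb P(\mathcal C\le0)-\Phi\Big(-\frac{\ell''(0)}{|\ell'(0)|}\,\frac{\sqrt{15n/2}}{L}\Big)\bigg|=0 .$$

The last result concerns the entire trajectory. Its threshold does not involve the width.

**Theorem 4.** *Train a standard linear network with Gaussian initial weights by gradient flow, using the square loss on $N$ orthonormal inputs with label vector $z$. If $n\ge CNL$, the following hold with probability at least $1-Ce^{-cn/L}$.*

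*(a) If $|z|\le c/\sqrt L$, then $|\mathcal C_H|\le\mathcal C_G/2$ and $\mathcal C>0$ at all times.*

*(b) If $|z|\ge C/\sqrt L$, then at some time $\mathcal C_H\le-c|z|\sqrt L\,\mathcal C_G$ and $\mathcal C<0$. If $N=1$, then $\mathcal C>0$ again at all sufficiently large times.*

For one unit label, a large enough depth and $n\gg L^2$, the curvature is therefore positive at first, negative at an intermediate time, and positive at the end. Multiplying the inputs by $r$ has the same effect on these signs as dividing $z$ by $r$. In particular, for inputs of norm $\sqrt n$ and labels $\pm1$, width $CNL$ suffices for a convex trajectory.

## 4 Discussion

The quantity $2Q$ is the derivative of the tangent kernel $K$ along $g$, and has been studied in that role. Huang and Yau [3] and Dyer and Gur-Ari [4] give its order in the width at fixed depth. Liu, Zhu and Belkin [5] bound $\|\hat H\|$ in the tangent kernel parametrization. Hanin and Nica [6] allow the depth to grow and find the mean of the first kernel update up to constants, which amounts to estimating $\mathbb E[fQ]$. Roberts, Yaida and Hanin [7] compute such correlations perturbatively. To our knowledge, the variance (2), the Gaussian approximation uniform in the architecture, and the sign probabilities above are not in the published literature.

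The closest result on the sign is by Zhang, Chen and U [8]. For linear networks with $n$ outputs and $n^{11/5}\lesssim L\ll n^{5/2}$, they show that each sign has limiting probability $1/2$. Theorem 3 concerns the one-output model of [2]. It covers every depth and gives the profile of the transition, which already occurs at $L\asymp\sqrt n$.

The role of the output scale in lazy training is due to Chizat, Oyallon and Bach [9]. Theorem 4(a) follows the perturbation argument of Du and Hu [10]; the main new content of that theorem is the matching part (b). The underlying growth of feature velocities like $L^{3/2}$ appears in the one-step analyses [11, 12]. We also use the reduction of ReLU networks to random masks from [13], and Gaussian conditioning as in [14].

The ReLU results concern one input at initialization. The ReLU trajectory, and the exact constant in Theorem 4, remain open.

## A Proof of Thm. 1

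**Step 1: reduction to linear networks.** For a ReLU network, $(f,K,Q)$ has the same law as for a linear network with independent hidden widths $M_k\sim\mathrm{Bin}(n_k,1/2)$.

To see this, fix a nonempty set of units in every hidden layer, and consider the linear network in which all other units are masked. Its preactivations are almost surely nonzero. Negating the weights into and out of one unit preserves the law of the weights and the masked values of $f,K,Q$. It negates that unit's preactivation and no other. Exactly one combination of these flips makes the chosen sets the active sets of the ReLU network. Hence this activation pattern has probability $\prod_k2^{-n_k}$, independently of the masked $(f,K,Q)$. On the remaining event some layer is inactive, and almost surely $f$ vanishes near $W$. This proves the claim.

For linear networks put $M_k=n_k$. In Steps 2–4, $w$ is Gaussian and we work with a linear network of hidden widths $M_k'=\max(M_k,1)$.

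**Step 2: moment estimates.** It suffices to consider even integers $p$. We use a standard martingale estimate.

**Lemma 1.** *Let $\xi$ be centered and independent of $(X,Y)$, with $\|\xi\|_q\le\delta\sqrt q$ for $2\le q\le p$. Then $\|X+Y\xi\|_p^2\le\|X\|_p^2+Cp\delta^2\|Y\|_p^2$.*

*Proof.* By Jensen's inequality we may replace $\xi$ by $\xi-\xi'$, where $\xi'$ is an independent copy. The conditional $p$-th moment is then at most
$$\sum_i\binom p{2i}X^{p-2i}(8i\delta^2Y^2)^i\le(X^2+4e^2p\delta^2Y^2)^{p/2},$$
since $\binom p{2i}\le\binom{p/2}i(e^2p/2i)^i$ for $i\ge1$. Apply the triangle inequality in $L^{p/2}$. ∎

Write $Y\simeq1$ if $Y\ge0$ and $\|Y-1\|_p\le C\sqrt{p\beta}$ for $2\le p\le c/\beta$. This property is preserved by square roots and convex combinations. By Hölder's inequality, it is also preserved by products of boundedly many factors. Moreover,
$$\prod_{k\in S}\xi_k\simeq1\tag{4}$$
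for every set $S$ of hidden layers, if the $\xi_k$ are independent and each has law $\chi^2_{M_k'}/m_k$ or $\chi^2_{M_k'-1}/m_k$.

Indeed, $\chi^2_{M_k}$ is a sum of $n_k$ independent subexponential variables with total mean $m_k$, and $m_k\xi_k$ differs from it by at most one squared Gaussian. Thus $|\mathbb E\xi_k-1|\le1/m_k$, and Bernstein's inequality gives $\|\xi_k-\mathbb E\xi_k\|_q\le C\sqrt{q/m_k}$ for $q\le m_k$. Normalize the factors to mean one, which changes the product by a factor $1+O(\beta)$. Lemma 1 with $X=Y$ bounds the squared $L^p$ norm of every partial product by $\prod_k(1+Cp/m_k)\le C$. Applying it again with $X=Y-1$, one factor at a time, gives (4).

**Step 3: an exact recursion.** Put $m_L=1$, $a_0=x$, $b_L=1$, and
$$a_k=U_ka_{k-1}/\sqrt{m_k},\qquad b_k=U_{k+1}^\top b_{k+1}/\sqrt{m_k}.$$
Then $F:=f/s=a_L=b_l^\top U_la_{l-1}$ for every $l$.

A dot denotes the derivative in the direction $g$, so $\dot U_l=s\lambda_lb_la_{l-1}^\top$. The vectors $y_k=\dot b_k/s$ satisfy
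$$y_L=0,\qquad\sqrt{m_k}\,y_k=U_{k+1}^\top y_{k+1}+\lambda_{k+1}|b_{k+1}|^2a_k .$$
Define
$$S_k=\sum_{l>k}\lambda_l|a_{l-1}|^2|b_l|^2,\qquad q_k=\langle b_k,y_k\rangle,\qquad\Delta_k=\big(|b_k|^2|y_k|^2-q_k^2\big)^{1/2}.$$
Then $K=s^2S_0$. Since $f$ is linear in each layer,
$$Q=2s^3\sum_{k<L}\lambda_k|a_{k-1}|^2q_k=2s^3\sum_{k<l}\lambda_k\lambda_l|a_{k-1}|^2|b_l|^2\,\frac{a_{l-1}^\top U_{l-1}\cdots U_{k+1}b_k}{\sqrt{m_k\cdots m_{l-1}}}.\tag{5}$$

Downward induction gives $\sqrt{m_k}\langle a_k,b_k\rangle=F$ and $\sqrt{m_k}\langle a_k,y_k\rangle=S_k$. If $P_k$ is the projection onto $a_k^\perp$, it follows that
$$\sqrt{m_k}\,b_k=\frac{Fa_k}{|a_k|^2}+P_kU_{k+1}^\top b_{k+1},\qquad\sqrt{m_k}\,y_k=\frac{S_ka_k}{|a_k|^2}+P_kU_{k+1}^\top y_{k+1}.$$

Condition on the widths and on $a_0,\dots,a_L$. This reveals only $U_{k+1}a_k$, so the restrictions of the $U_{k+1}$ to $a_k^\perp$ remain independent standard Gaussian matrices. Reveal them from the output downwards. Let $\mathcal F_k$ be the information available once $U_{k+1}$ is revealed, with $\mathcal F_L$ the initial conditioning.

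Split $y_{k+1}$ into its components parallel and orthogonal to $b_{k+1}$. Given $\mathcal F_{k+1}$, the map $P_kU_{k+1}^\top$ sends the two corresponding unit vectors to independent standard Gaussians $\gamma,\gamma'$ in $a_k^\perp$. Put $\omega_k=|\gamma|^2/m_k$ and $\zeta_k=\langle\gamma,\gamma'\rangle/|\gamma|$. If the orthogonal component vanishes or $M'_k=1$, let $\zeta_k$ be a fresh standard Gaussian, included in $\mathcal F_k$. We obtain
$$q_k=\frac{FS_k}{m_k|a_k|^2}+\omega_kq_{k+1}+\sqrt{\frac{\omega_k}{m_k}}\,\Delta_{k+1}\zeta_k,\qquad|y_k|^2=\frac{S_k^2}{m_k|a_k|^2}+\omega_k'|y_{k+1}|^2 .$$
Given $\mathcal F_{k+1}$, both $\omega_k$ and $\omega_k'$ have law $\chi^2_{M_k'-1}/m_k$, and $\zeta_k$ is a standard Gaussian independent of $\omega_k$.

These conditional laws depend only on the widths. Consequently the $\omega_k$ are mutually independent, as are the $\omega_k'$, and $\zeta_j$ is independent of $(\mathcal F_{j+1},\omega_1,\dots,\omega_{L-1})$. Also $F=|a_{L-1}|\zeta_0$ for an $\mathcal F_L$-measurable standard Gaussian $\zeta_0$. Thus $\zeta_0,\dots,\zeta_{L-1}$ are independent.

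With $\Omega_{kj}=\omega_k\cdots\omega_{j-1}$, and $\Omega'_{kj}$ defined likewise, the recursions give
$$q_k=\sum_{j=k}^{L-1}\Omega_{kj}\Big(\frac{FS_j}{m_j|a_j|^2}+\sqrt{\frac{\omega_j}{m_j}}\Delta_{j+1}\zeta_j\Big),\qquad|y_k|^2=\sum_{j=k}^{L-1}\Omega'_{kj}\frac{S_j^2}{m_j|a_j|^2}.\tag{6}$$

**Step 4: Gaussian approximation.** Put
$$\tau_k=\sum_{j=k}^{L-1}\frac{\Lambda_j^+}{m_j},\qquad D_k^2=\sum_{j=k}^{L-1}\frac{(\Lambda_j^+)^2}{m_j},\qquad D_L=0 .$$
Cauchy–Schwarz and the monotonicity of $\Lambda_j^+$ give, respectively,
$$\tau_k^2\le\beta D_k^2,\qquad\sum_{j=k}^{L-1}D_{j+1}^2/m_j\le\tau_k^2 .\tag{7}$$

By (4), the variables $|a_k|^2$, $|b_k|^2$, $|a_j|^2/|a_k|^2$, $\omega_k$, $\Omega_{kj}$ and $\Omega'_{kj}$ are all $\simeq1$ for $k\le j<L$. Hence
$$S_j/\Lambda_j^+\simeq1,\qquad S_j/(\Lambda_j^+|a_j|^2)\simeq1,\qquad|y_k|^2/D_k^2\simeq1 .$$
The case $j=0$ gives the bound on $K$, and $F=|a_{L-1}|\zeta_0$ gives the bound on $f$.

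Since $\Delta_k\le|b_k||y_k|$, we have $\|\Delta_k\|_p\le CD_k$. In (6), apply the triangle inequality to the terms containing $F$. Apply Lemma 1, in decreasing order of $j$, to those containing $\zeta_j$. With (7), this gives
$$\|q_k\|_p\le C\sqrt p\,\tau_k\le C\sqrt{p\beta}\,D_k .\tag{8}$$
As $0\le|b_k||y_k|-\Delta_k\le|q_k|$, it follows that $\Delta_k/D_k\simeq1$ for $k<L$. Also $\Delta_L=0$.

Every coefficient of $\zeta_0,\dots,\zeta_{L-1}$ in (6) is now a deterministic number times a variable $\simeq1$. Subtract the deterministic numbers and repeat the estimate leading to (8). Using also $|a_{k-1}|^2\simeq1$, we get
$$\big\||a_{k-1}|^2q_k-\bar q_k\big\|_p\le Cp\sqrt\beta\,\tau_k,\qquad\bar q_k:=\tau_k\zeta_0+\sum_{j=k}^{L-1}\frac{D_{j+1}}{\sqrt{m_j}}\zeta_j .$$
Put $A=\sum_k\lambda_k\tau_k=\sum_k\Lambda_k^-\Lambda_k^+/m_k$. The variable
$$2s^3\sum_k\lambda_k\bar q_k=2s^3\Big(A\zeta_0+\sum_{j=1}^{L-1}\frac{\Lambda_j^-D_{j+1}}{\sqrt{m_j}}\zeta_j\Big)$$
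is a centered Gaussian of variance (2). Call it $\sigma Z$. By (5), $\|Q-\sigma Z\|_p\le Cp\sqrt\beta\,s^3A\le Cp\sqrt\beta\,\sigma$.

For ReLU networks it remains to multiply $f,K,Q$ by the indicator that all $M_k>0$. This indicator vanishes with probability at most $\sum_k4^{-m_k}\le\beta2^{-1/\beta}$, so it is $\simeq1$. Hölder's inequality completes (a).

**Step 5: general weights.** Negating $W_L$ negates $Q$, so $Q$ is symmetric. Let $Y=Q^j$ or $K^j$, with $j\ge1$ and $\mathbb E|w|^{3j}<\infty$. Let $\mathbb E_0$ denote expectation for Gaussian weights. We show that
$$|\mathbb EY-\mathbb E_0Y|\le(e^{C'\beta}-1)\,\mathbb E_0Y,\tag{9}$$
where $C'$ denotes constants depending only on $j$ and the law of $w$. Together with (a) and the method of moments, this proves (b).

Use the widths $M_k$. By (5) and $K=s^2S_0$, the variable $Y$ is a positive combination of sums $T$, over unit indices, of products of matrix entries. Call the factors in such a product *slots*. They have the following structure.

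- Each $U_l$ has at most $3j$ slots.
- At hidden layer $k$, the row indices of the slots of $U_k$ and the column indices of the slots of $U_{k+1}$ are identified in pairs. There is at least one pair.
- A slot of $U_1$ in column $i$ carries a factor $x_i$.

It suffices to prove (9) for each $T$. By the moment–cumulant formula, $\mathbb ET=\sum_\pi\mathrm{wt}(\pi)$, where $\pi=(\pi_l)$ partitions the slots of each $U_l$ into blocks of even size, and
$$\mathrm{wt}(\pi)=\prod_{B}\mathrm{cum}_{|B|}(w)\ \prod_{B\in\pi_1}\Big(\sum_ix_i^{|B|}\Big)\ \prod_k\mathbb EM_k^{\nu_k(\pi)} .$$
Here $\nu_k$ counts the components of the multigraph $\Gamma_k$ whose vertices are the blocks of $\pi_k$ and $\pi_{k+1}$, and whose edges are the identified pairs. The degree of a block is its size. Pairings have positive weight, and their weights sum to $\mathbb E_0T$.

Suppose $\pi$ is not a pairing. Call $l$ *bad* if $\pi_l$ has a block of size at least four. Choose a maximal set $I$ of hidden layers such that the sets $\{k,k+1\}$, $k\in I$, are disjoint and each contains a bad layer. Then $I\neq\emptyset$, and every bad layer lies in $[k-1,k+2]$ for some $k\in I$.

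For $k\in I$, all degrees in $\Gamma_k$ are even, so its edges decompose into simple cycles, loops included. Some degree is at least four, so there are at least $\nu_k+1$ cycles. Split the blocks of $\pi_k$ and $\pi_{k+1}$ into pairs along these cycles, and split all remaining blocks arbitrarily. Splitting never merges components. The resulting pairing $\pi'$ therefore satisfies $\nu_k(\pi')\ge\nu_k(\pi)+1_{k\in I}$.

Since $\mathbb EM_k^{\nu+1}\ge m_k\mathbb EM_k^\nu$ and $\sum_ix_i^{|B|}\le1$,
$$|\mathrm{wt}(\pi)|\le\mathrm{wt}(\pi')\prod_{k\in I}(C'/m_k).$$
At most $(C')^{|I|}$ partitions give the same $(\pi',I)$, because $\pi$ and $\pi'$ agree outside the bad layers. The non-pairings thus contribute at most $\big(\prod_k(1+C'/m_k)-1\big)\mathbb E_0T$ in absolute value. This proves (9). ∎

## B Proof of Thm. 2

For $v\in V$, let $K(v)$ and $Q(v)$ be the quantities $K$ and $Q$ for the output $\langle\theta,v\rangle$. Then $K(v)=v^\top\Theta v$ for a symmetric matrix $\Theta$, and $Q(v)$ is a cubic form. With $r=-\nabla R(\theta)$, the chain rule gives
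$$\mathcal C_G=(\Theta r)^\top\nabla^2R(\theta)\,\Theta r,\qquad\mathcal C_H=-Q(r).\tag{10}$$

By polarization, a form of degree at most three is Lipschitz on the unit ball, with constant at most $C$ times its supremum there. Its supremum is therefore at most twice its maximum over a fixed net of $C^d$ unit vectors. Apply Theorem 1(a) and Markov's inequality, with $p=C(d+u)$, at each point of the net. With probability at least $1-Ce^{-u}$,
$$|\theta|\le Cs\sqrt{d+u},\qquad\|\Theta-\kappa I\|\le C\epsilon\kappa,\qquad\sup_{|v|=1}|Q(v)|\le C\sigma\sqrt{d+u}.\tag{11}$$
Let $v_0=-\nabla R(0)/\rho$, which is deterministic. Taking $p=2u$ also gives $|Q(v_0)/\sigma-Z|\le Cu\sqrt\beta$ with probability at least $1-e^{-u}$.

Work on both events. Almost surely $r\ne0$: the gradient $\nabla R$ has at most one zero in the ball, this zero is not the origin, and $\theta$ has no atoms away from the origin.

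The function $Q(v)/|v|^2$ is homogeneous of degree one and Lipschitz with constant $C\sigma\sqrt{d+u}$. Also $|r-\rho v_0|\le\alpha_+|\theta|$, and (2) gives $s\sigma\le C\beta\kappa^2$. Hence
$$\big|Q(r)/|r|^2-\rho Q(v_0)\big|\le C\alpha_+s\sigma(d+u)\le C\alpha_+\epsilon^2\kappa^2 .$$
By (10) and (11), $\mathcal C_G/|r|^2$ lies between $(1-C\epsilon)\alpha_-\kappa^2$ and $(1+C\epsilon)\alpha_+\kappa^2$. Therefore
$$h_--\delta-Z\le\frac{\mathcal C}{\rho\sigma|r|^2}\le h_++\delta-Z,$$
and both probability bounds follow. ∎

## C Proof of Thm. 3

From now on the network is standard, linear and Gaussian. Write $W_{l:k}=W_l\cdots W_k$. At hidden layers, $a_k=W_{k:1}x$ and $b_k=W_{L:k+1}^\top$.

Let $\Pi_k$ be the projection onto $b_k^\perp$, and put $\Sigma_k=\sum_{i=1}^{L-k}i^2$. For small $\beta=(L-1)/n$, Step 4 of Appendix A gives
$$\frac{|\dot b_k|^2}{\Sigma_k}\simeq1,\qquad\frac{|b_k|^2|\Pi_k\dot b_k|^2}{\Sigma_k}\simeq1,\qquad\|\langle b_k,\dot b_k\rangle\|_p\le CL^2\sqrt{p/n}.\tag{12}$$
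Reversing and transposing the sequence $W_1x,W_2,\dots,W_L$ preserves its law and exchanges $(a_k,\dot a_k)$ with $(b_{L-k},\dot b_{L-k})$. We call this *reversal*.

The next lemma is a version of the initialization bounds of [10], without their condition $n\ge CL\log L$.

**Lemma 2.** *Let $\dim V=d$ and $n\ge CLd$. With probability at least $1-Ce^{-cn/L}$, all of the following hold: $|b_k|\le C$ and $|W_{k:1}v|\le C|v|$ for $1\le k<L$ and $v\in V$, and $\|W_{l:k}\|\le C\sqrt L$ for $1<k\le l<L$.*

*Proof.* Take $p=\lceil n/L\rceil$. Since $\mathbb E(\chi_n^2/n)^p\le e^{p^2/n}$, a product of at most $L$ independent copies of $\chi_n^2/n$ has $p$-th moment at most $e^{2p}$. Doob's inequality and a net of size $5^d$ give the first two bounds.

For $M=W_{L-1:2}$ and an independent standard Gaussian vector $\gamma$,
$$(2p-1)!!\;\mathbb E\|M\|^{2p}\le\mathbb E|M\gamma|^{2p}\le n^pe^{2p}.$$
Hence $\mathbb E\|M\|^{2p}\le(CL)^p$. Testing on a top singular vector shows that $\|W_{L-1:k}\|^2$ is a submartingale as $k$ decreases. It also shows that $\max_{1<k\le l}\|W_{l:k}\|^2$ is a submartingale as $l$ increases. Two applications of Doob's inequality give $\mathbb E\max_{k,l}\|W_{l:k}\|^{2p}\le16(CL)^p$. Apply Markov's inequality. ∎

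To prove the theorem, we may pass to subsequences with $n\to\infty$ on which $L/n\to0$ or $L/n$ is bounded below. In both cases $f\to0$ in probability, since $\mathbb Ef^2=1/n$.

In the first case, (1) and Theorem 1 give
$$\mathbb P(\mathcal C\le0)=\Phi\Big(-\frac{\ell''(0)L^2}{|\ell'(0)|\sigma}\Big)+o(1).$$
If $L\to\infty$, use (3). If $L$ is bounded, both this expression and the claimed one tend to zero.

In the second case the claimed limit is $1/2$. By (1) and the symmetry of $Q$, it suffices to show that $K^2/|Q|\to0$ in probability. Write $X\succcurlyeq Y$ if the sequence $Y/X$ is tight. Put $j=\lceil L/2\rceil$, $J=\lfloor n^{0.9}\rfloor$ and $K_l=|a_{l-1}|^2|b_l|^2$.

**Step 1: resampling one layer.** Condition on all layers except $W_j$, and on $W_ja_{j-1}$ and $W_j^\top b_j$. This fixes every $a_k$ and $b_k$, as well as $\dot b_j$ and $\dot a_{j-1}$. In the double sum (5), only the terms with $k<j<l$ remain random, and they add up to $2\dot b_j^\top W_j\dot a_{j-1}$. Thus $Q$ is conditionally Gaussian with standard deviation $2n^{-1/2}|\Pi_j\dot b_j|\,|P_{j-1}\dot a_{j-1}|$. Whatever its conditional mean,
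$$|Q|\succcurlyeq n^{-1/2}|\Pi_j\dot b_j|\,|P_{j-1}\dot a_{j-1}| .\tag{13}$$

**Step 2: the two factors.** Write $\Pi=\Pi_j$. We have
$$\dot b_j=Ba_j,\qquad B=\sum_{l>j}|b_l|^2W_{l-1:j+1}^\top W_{l-1:j+1}.$$
The direction of $a_j$ is uniform and independent of $(B,\Pi)$. For a fixed matrix $M\neq0$ and a standard Gaussian vector $\gamma$, the ratio $|M\gamma|^2/\|M\|_F^2$ is a convex combination of squared Gaussians. By Jensen's inequality its moment of order $-1/4$ is at most $C$. Hence
$$|\Pi\dot b_j|\succcurlyeq n^{-1/2}|a_j|\,\|\Pi B\|_F .$$

Let $B'$ be the sum of the terms of $B$ with $l\le j+J$, divided by $|b_{j+J}|^2$. All terms are positive semidefinite, so
$$\|\Pi B\|_F\ge\|\Pi B\Pi\|_F\ge|b_{j+J}|^2\|\Pi B'\Pi\|_F .$$
The pair $(B',\Pi)$ has the law of the corresponding pair at the first hidden layer of a network of depth $J+1=o(n)$. Apply (12) to that network. By rotation invariance, each column of $\Pi B'$ has squared norm at least $J^3/4$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the columns do.

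Lemma 2, for the same network, gives $\|B'\|\le CJ^2$ with probability $1-o(1)$. On these events, for large $n$,
$$\|\Pi B'\Pi\|_F^2\ge\|\Pi B'\|_F^2-\|B'\|^2\ge nJ^3/9 .$$
The ratios $|b_{j+J}|/|b_j|$, $|b_{j-1}|/|b_j|$ and $|a_j|/|a_{j-1}|$ tend to one in probability. We obtain $|\Pi\dot b_j|\succcurlyeq J^{3/2}|a_{j-1}||b_j|^2$. By reversal, $|P_{j-1}\dot a_{j-1}|\succcurlyeq J^{3/2}|a_{j-1}|^2|b_j|$. Now (13) gives
$$|Q|\succcurlyeq n^{2.2}K_j^{3/2}.\tag{14}$$

**Step 3: comparison with $K$.** Both $\log|a_k|^2$ and $\log|b_{L-k}|^2$ are random walks with steps distributed as $\log(\chi_n^2/n)$. A step has mean $-\mu\le-1/n$ and variance at most $C/n$. Kolmogorov's maximal inequality gives
$$\max_l|\log K_l+(L-1)\mu|\le Y\sqrt\beta$$
for a tight sequence $Y\ge0$. Since $K=\sum_lK_l$ and $L\le2n\beta$,
$$\frac{K^2}{K_j^{3/2}}\le L^2e^{-\beta/2+4Y\sqrt\beta}\le4n^2\sup_{t>0}t^2e^{-t/2+4Y\sqrt t}.$$
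The supremum is tight. With (14), this gives $|Q|\succcurlyeq n^{0.2}K^2$. ∎

## D Proof of Thm. 4

Identify $V$ with $\mathbb R^N$ through the inputs. Let $W^0$ be the initial weights, and set
$$\Psi(\xi)=\sqrt L\,\theta(W^0+\xi/L),\qquad\Psi_v=\langle\Psi,v\rangle,\qquad\tilde z=\sqrt L\,z .$$
After a linear change of time, $\xi$ follows the gradient flow of $\frac12|\Psi-\tilde z|^2$ from $0$. The ratio $\mathcal C_H/\mathcal C_G$ is unchanged, so we work with this loss. Define
$$\psi(\xi,v)=\nabla\Psi_v(\xi)^\top\,\nabla^2\Psi_v(\xi)\,\nabla\Psi_v(\xi).$$

**Step 1: bounds near the initialization.** Work on the event of Lemma 2, and let $|v|\le1$. The part of $\Psi_v$ of degree $i\ge1$ is a sum over choices of $i$ perturbed layers. Each term contains two end products and $i-1$ middle products. Its absolute value is therefore at most
$$\sqrt L\,L^{-i}\,C^2(C\sqrt L)^{i-1}\frac{(\sum_l\|\xi_l\|)^i}{i!}.$$
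Since $\sum_l\|\xi_l\|\le\sqrt L|\xi|$, this is at most $(C|\xi|)^i/i!$. Polarization gives $\|D^i\Psi_v(0)\|\le C^i$. Thus the derivatives of $\Psi_v$ of orders one to four are bounded by $C$ on $|\xi|\le1$. The same holds for $\psi$ and its first two derivatives on $|\xi|,|v|\le1$.

Let $\eta>0$ be a small absolute constant, chosen below; the constants $C$ in the following estimates do not depend on it. We may assume $2N\le\eta n/L$. By (11) with $u=\eta n/L$, with probability at least $1-Ce^{-\eta n/L}$,
$$|\Psi(0)|+\|D\Psi(0)D\Psi(0)^\top-I\|+\sup_{|v|=1}|\psi(0,v)|\le C\sqrt\eta .\tag{15}$$
Here we used $D\Psi(0)D\Psi(0)^\top=\Theta/L$ and $\psi(0,v)=L^{-5/2}Q(v)$.

Hence there is an absolute radius $\varrho\le1$ such that $\frac12I\preceq D\Psi D\Psi^\top\preceq2I$ on $|\xi|\le\varrho$. In this ball, with $r=\tilde z-\Psi(\xi)$ and $v=r/|r|$, the chain rule gives
$$\tfrac14|r|^2\le\mathcal C_G\le4|r|^2,\qquad\mathcal C_H=-|r|^3\psi(\xi,v).\tag{16}$$

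**Step 2: small labels.** While the flow is in the ball, $|r_t|\le e^{-t/2}|r_0|$ and the speed is at most $\sqrt2|r_t|$. Its length is then at most $3|r_0|\le3|\tilde z|+C\sqrt\eta$. For small $|\tilde z|$ and $\eta$, it never leaves the ball, and (16) gives $|\mathcal C_H|\le C|r_0|\mathcal C_G\le\mathcal C_G/2$. Almost surely $r_0\ne0$, and then $r_t\neq0$ for all $t$ by uniqueness of solutions. This proves (a).

**Step 3: the initial growth of $\psi$.** Let $v_*=z/|z|$ and $\gamma=\nabla\Psi_{v_*}(0)$. Evaluate $f,g,\hat H,a_l,b_l$ at the input $v_*$. Then
$$D_\xi\psi(0,v_*)[\gamma]=L^{-4}\big(2|\hat Hg|^2+D^3f[g,g,g]\big).$$
Block $l$ of $\hat Hg$ is $\dot b_la_{l-1}^\top+b_l\dot a_{l-1}^\top$. Grouping triples of layers by their middle layer gives
$$D^3f[g,g,g]=6T,\qquad T=\sum_l\langle b_l,\dot b_l\rangle\langle a_{l-1},\dot a_{l-1}\rangle .$$
It follows that
$$2|\hat Hg|^2+D^3f[g,g,g]\ge2\sum_l|\dot b_l|^2|a_{l-1}|^2-10|T| .$$
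By (12), the sum on the right is a variable $\simeq1$ times $\sum_l\Sigma_l=L^2(L^2-1)/12\ge L^4/16$. By (12), reversal and Hölder's inequality, $\|T\|_p\le CpL^5/n$. Take $p=\eta n/L$. With probability at least $1-2e^{-p}$, for small $\eta$,
$$D_\xi\psi(0,v_*)[\gamma]\ge\tfrac18-C\sqrt\eta\ge\tfrac1{10}.\tag{17}$$

**Step 4: large labels.** In the ball $|\Psi|\le C$. For large $|\tilde z|$, it follows that $|r|\ge|\tilde z|/2$ and $|v-v_*|\le C/|\tilde z|$ there.

Change time by $d\tau=|r|\,dt$, so that $d\xi/d\tau=\nabla\Psi_v(\xi)$. For $\tau\le\varrho/2$ the flow stays in the ball, and
$$|\xi(\tau)-\tau\gamma|\le C\big(\tau^2+\tau/|\tilde z|\big).$$
Taylor's theorem, (15) and (17) give
$$\psi(\xi(\tau),v)\ge\frac\tau{10}-C\tau^2-C\sqrt\eta-\frac C{|\tilde z|}.$$
Choose an absolute $\tau_0\le\varrho/2$, then $\eta$, and then a lower bound on $|\tilde z|$, so that each subtracted term is at most $\tau_0/40$ at $\tau=\tau_0$. At that time $\psi\ge\tau_0/40$, and (16) gives $\mathcal C_H\le-c|\tilde z|\,\mathcal C_G$. Increasing the lower bound on $|\tilde z|$ makes $\mathcal C<0$.

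**Step 5: the end of training for $N=1$.** Return to the original variables, and assume by symmetry that $z>0$. The output satisfies $df/dt=K(z-f)$, so it is nondecreasing and stays below $z$. It is positive from the time $\tau_0$ onwards, since $\Psi(\xi(\tau_0))\ge\tau_0/2-C\sqrt\eta>0$.

Cauchy–Schwarz gives
$$\prod_{l=1}^LK_l=\prod_{k=1}^{L-1}|a_k|^2|b_k|^2\ge f^{2(L-1)}.$$
By the inequality of arithmetic and geometric means, $K\ge Lf^{2-2/L}$, which is bounded away from zero after $\tau_0$. Thus $f\to z$, and the remaining length $\int K^{-1/2}\,df$ of the trajectory is finite. The weights converge, so $Q$ stays bounded and $K^2-(z-f)Q$ has a positive limit. By (1), $\mathcal C>0$ at all sufficiently large times. ∎
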